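# The Cube-Root Law: Optimal Noise Correlation for Subsampled Multi-Epoch Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training combines correlated noise with amplification by subsampling. The theory used to design the correlations ignores the subsampling, and it favors the square root of the prefix-sum matrix. Recent experiments with the fractional-root family $\gamma$-BIFR found that amplification prefers exponents below $1/2$. We prove that, in the limit of many epochs, the right exponent is $1/3$. For Poisson sampling and random allocation, we determine the optimal amplified RMSE over *all* factorizations, up to an additive $o(1)$ for non-adaptive gradients and an additive $0.033$ for adaptive ones. It equals the full-batch error, plus an explicit term for the variance of participation, plus the universal constant $4\sqrt6/(5\pi)$. Every factorization that attains this value has a cube-root spectrum. We also show that $\gamma$-BIFR stays within a bounded distance of its own full-batch limit when $1/4<\gamma<1/2$, and for no other exponent. In particular, the banded inverse square root fails to do so at every bandwidth.

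## 1 Introduction

The accuracy of a model trained with differential privacy (Dwork et al., 2006) depends on how much noise accumulates in its weights. Two techniques reduce this noise. Subsampling hides the iterations in which an example is used (Abadi et al., 2016). Matrix factorization correlates the noise over time, so that part of it cancels (Denisov et al., 2022).

Without subsampling, the choice of correlation is well understood. The square root of the prefix-sum matrix is asymptotically optimal for one epoch (Fichtenberger et al., 2023). Its banded inverse version, BISR, is optimal up to constant factors for many epochs (Kalinin et al., 2025). With subsampling, research has concentrated on evaluating the privacy of a given factorization (Choquette-Choo et al., 2024b; 2025; Schuchardt & Kalinin, 2026) and on designing samplers (Dong & Ganesh, 2026; McKenna & Ganesh, 2026). The factorization is then tuned numerically against an accountant, with no guarantee of being close to the best one.

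Kalinin et al. (2026b) replaced the square root by a power $\gamma$. Their family, $\gamma$-BIFR, contains both BISR and DP-$\lambda$CGD (Kalinin et al., 2026a). Their theorem concerns the non-amplified error and always selects $\gamma\ge1/2$. Under amplification, their experiments select $\gamma<1/2$ once the bandwidth is large, with values from $0.30$ to $0.45$ on CIFAR. This raises the question of which factorization is optimal under amplification, and what its error is.

In this paper, we answer the question for long training runs. The leading term of the error is that of full-batch training, and it does not identify a factorization. The relevant quantity is the *price of minibatching*, the amount by which the error exceeds the full-batch error. We compute the optimal price and characterize the noise that attains it.

The exponent has a short explanation. Noise of power $s$ at frequency $\omega$ adds $s/\omega^2$ to the squared error. If the participation times are known, an example shifts the *mean* of this frequency, which leaks information at rate $1/s$. Balancing the two gives $s\propto\omega$, the spectrum of the square root. If the times are random, the example changes only the *variance*, which leaks at rate $1/s^2$. The balance is now $s\propto\omega^{2/3}$, the spectrum of the cube root.

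**Contributions.**

- We prove a lower bound on the amplified RMSE of every factorization, at fixed $(\varepsilon,\delta)$. An explicit cube-root factorization matches it up to an additive $o(1)$ on non-adaptive streams, and a nonnegative variant comes within $0.033$ on adaptive streams; see Theorem 2.
- We prove that the cube-root spectrum is necessary for optimality; see Theorem 3.
- We show that the good exponents of $\gamma$-BIFR are exactly those in $(1/4,1/2)$; see Theorem 4.

## 2 Background

Two datasets are adjacent if one is obtained from the other by setting all gradients of one example to zero. We write $H_\alpha(P\|Q)=\int(dP-\alpha\,dQ)_+$.

**Definition 1** (Differential privacy)**.** A mechanism is $(\varepsilon,\delta)$-differentially private if its output laws $P,Q$ on any two adjacent datasets satisfy $H_{e^\varepsilon}(P\|Q)\le\delta$.

We fix $\varepsilon>0$ and $\delta\in(0,1)$, and say "private" for short. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The divergence between $\mathcal N(m,1)$ and $\mathcal N(0,1)$ is (Balle & Wang, 2018)
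$$\delta_\varepsilon(m)=\bar\Phi(z_m)-e^\varepsilon\bar\Phi(z_m+m),\qquad z_m=\frac\varepsilon m-\frac m2 .$$
It satisfies $\delta_\varepsilon'(m)=\phi(z_m)=e^\varepsilon\phi(z_m+m)$. Let $\mu$ solve $\delta_\varepsilon(\mu)=\delta$, so that $\sigma_{\varepsilon,\delta}=1/\mu$ is the noise multiplier of the Gaussian mechanism. Put $z=z_\mu$.

**Samplers.** Training runs for $n=kb$ iterations, in $k$ epochs of length $b$. The sampling rate is $q=1/b$. Each example independently draws a participation vector $x\in\{0,1\}^n$ from a common law, the *sampler*. We write $\xi=x-q\mathbf 1$, $K=\operatorname{Cov}(x)$ and $\Pi=I-K/q$.

**Definition 2** (Sub-Poisson and white samplers)**.** A sampler is *sub-Poisson* if
$$\mathbb Ee^{\langle h,x\rangle}\le\exp\Big(q\sum_i(e^{h_i}-1)\Big)\quad\text{for all }h\in\mathbb R^n.$$
It is *white* if, in addition, $\|\Pi\|_F^2=o(k)$.

Expanding at $h=0$ gives $\mathbb Ex=q\mathbf 1$ and $K\preceq qI$. Hence $0\preceq\Pi\preceq I$ and $\Pi_{ii}=q$. We have three examples in mind.

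- *Poisson sampling* has independent coordinates.
- *Random allocation* chooses $k$ of the $n$ iterations uniformly (Feldman & Shenfeld, 2025).
- *Redrawn Balls-in-Bins* chooses one iteration of each epoch, uniformly and independently across epochs.

All three are sub-Poisson by $t\le e^{t-1}$, preceded by Maclaurin's inequality in the case of random allocation. The first two have $\|\Pi\|_F^2\le1+qk$, so they are white when $k,b\to\infty$.

**Mechanism and error.** An example with clipped gradients $u_1,\dots,u_n\in\mathbb R^d$, $\|u_i\|\le1$, contributes $x_iu_i$ to iteration $i$. Given an invertible lower triangular strategy matrix $C$, the mechanism adds the rows of $\sigma C^{-1}Z$ to the summed gradients, where $Z$ is standard Gaussian. In each coordinate the noise has covariance $S=\sigma^2(C^\top C)^{-1}$, and every $S\succ0$ arises in this way. Let $E$ be the lower triangular all-ones matrix. Then
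$$\mathrm{RMSE}^2=\frac{\sigma^2}n\|EC^{-1}\|_F^2=\langle S,W\rangle,\qquad W=\frac{E^\top E}n,\quad W_{ij}=\min(r_i,r_j),\quad r_i=\frac{n-i+1}n.$$

The *amplified RMSE* of $C$ uses the least $\sigma$ that ensures privacy in every dimension $d$, when gradients may depend on earlier outputs. We write $\mathrm{OPT}$ for its infimum over $C$. We write $\mathrm{OPT}^{\rm na}\le\mathrm{OPT}$ for the same quantity when the gradients are fixed in advance.

For $G\succeq0$, let $P_G$ be the law of $G^{1/2}x+g$ and $Q$ the law of $g$, where $g\sim\mathcal N(0,I_n)$. We call $G$ *private* if $H_{e^\varepsilon}(P_G\|Q)$ and $H_{e^\varepsilon}(Q\|P_G)$ are both at most $\delta$.

**Theorem 1** (Lemma 4.5 of Choquette-Choo et al., 2024b; see also Lemma 1 of McKenna & Ganesh, 2026)**.** *If $C$ is lower triangular and entrywise nonnegative, and $G=C^\top C/\sigma^2$ is private, then the mechanism is private for adaptive streams in every dimension.*

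**The full-batch benchmark.** Put $R=k\sigma_{\varepsilon,\delta}$. If $x$ is replaced by its mean $q\mathbf 1$, the optimal RMSE is
$$\frac Rn\sum_i\sqrt{r_i}=\frac23R+O(1/b).$$
Independent noise with variances proportional to $r_i^{-1/2}$ attains this value. Conversely, take vectors $w_i$ with Gram matrix $W$ and gradients $u_i=w_i/\|w_i\|$. The inner product of the output with $(w_i)_i$ has variance $\mathrm{RMSE}^2$, and the example shifts it by $q\sum_i\sqrt{r_i}$.

**Regime.** All samplers below are sub-Poisson, and all limits are taken along
$$k\to\infty,\qquad b\to\infty,\qquad\log n=o(k^{1/3}).$$

## 3 The Cube-Root Factorization

Our construction starts from the white noise of full-batch training. It adds noise that cancels exactly within blocks of iterations, and whose power grows like $\omega^{2/3}$ above a crossover frequency.

Split the iterations into $\lceil k^{3/4}\rceil$ consecutive blocks whose lengths differ by at most one. For a given block, let $\ell$ be its length, $r$ the average of its $r_i$, and $\Delta$ the Laplacian of the path on its $\ell$ iterations. Given a constant $c>0$, its white-noise level and crossover frequency are
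$$s_0=\frac{2R^2}{3n\sqrt r},\qquad\omega_0=\frac{cR}{n\,r^{3/4}}.$$

**Definition 3** (Cube-root factorization)**.** For a profile $f$, let $S_f$ be block diagonal with blocks
$$s_0\,f\big(\sqrt\Delta/\omega_0\big)^{-1}+k^{2/3}\sqrt\Delta,$$
and let $C^{-1}$ be the Cholesky factor of $S_f$. The *sharp* and *smooth* versions use, respectively,
$$f_\star(y)=\min(1,y^{-2/3}),\quad c^2=\tfrac23,\qquad\text{and}\qquad f_+(y)=(1+y^2)^{-1/3},\quad c^2=\tfrac89 .$$

Both are banded inverse factorizations, with bandwidth $O(bk^{1/4})$. The term $k^{2/3}\sqrt\Delta$ keeps any single participation hidden and costs $o(1)$ in RMSE. The smooth profile is a cube-root analogue of the damped square root of Choquette-Choo et al. (2024a).

To state the main result, define
$$v=\frac1k\operatorname{Var}\Big(\sum_i\tfrac32\sqrt{r_i}\,x_i\Big),\qquad\kappa=\frac{4\sqrt6}{5\pi}\approx0.624,\qquad\kappa_+=\frac{\sqrt{2\pi}\,\Gamma(1/6)}{5\pi\,\Gamma(2/3)}\approx0.656 .$$

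**Theorem 2** (Optimal amplified error)**.** *For every white sampler,*
$$\mathrm{OPT}^{\rm na}=\frac23k\sigma_{\varepsilon,\delta}+\frac{zv}3+\kappa+o(1),\qquad\mathrm{OPT}^{\rm na}\le\mathrm{OPT}\le\frac23k\sigma_{\varepsilon,\delta}+\frac{zv}3+\kappa_++o(1).$$
*The two upper bounds are attained by the sharp and the smooth cube-root factorization, and the latter has $C\ge0$. For an arbitrary sub-Poisson sampler, both upper bounds remain valid, and the lower bound holds with $\kappa-\frac34\mu$ in place of $\kappa$.*

The optimal price of minibatching is therefore bounded, even when each batch is a vanishing fraction of the data. The upper bounds rest on the following criterion.

**Lemma 1** (Sufficient condition for privacy)**.** *Let $G\succeq0$ satisfy $\|qG\|=O(1/k)$, $\|qG\|_F^2=O(1/k)$ and $\max_iG_{ii}=o(1/\log n)$. Put $m^2=q^2\mathbf 1^\top G\mathbf 1$ and $\nu=\operatorname{Var}\langle qG\mathbf 1,x\rangle$. If, for a fixed $\eta>0$,*
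$$m^2+\frac z\mu\,\nu+\frac12\|qG\|_F^2\le\mu^2-\frac\eta k,$$
*then $G$ is private for all large $k$.*

The lower bound comes from an explicit attack (Lemma 4), which adds a variance test to the full-batch mean test. The attack makes no assumption on $S$.

**Comparison with earlier expansions.** For independent noise, convergence to the full-batch mechanism was proved by Räisä et al. (2024). Central limit and Edgeworth approximations are due to Bu et al. (2020) and Zheng et al. (2020). Those arguments use composition, which correlated noise does not allow. Closest to Lemma 1 are the expansions of Dong & Ganesh (2026) and Dong & Özgür (2026), for fixed $n$ and $\sigma\to\infty$. They identify the full-batch term and the role of the participation covariance. We need an error bound at fixed $(\varepsilon,\delta)$ and in growing dimension, where the noise per iteration need not be large.

**Comparison of samplers.** Theorem 2 ranks samplers when each is paired with its best factorization. The last column bounds the limiting price $\mathrm{OPT}-\frac23k\sigma_{\varepsilon,\delta}$ at $(\varepsilon,\delta)=(1,10^{-5})$, where $z\approx3.60$.

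| Sampler | $\lim v$ | $\lim zv/3$ | Price |
|---|---|---|---|
| Poisson | $9/8$ | $3z/8$ | $[1.97,\,2.01]$ |
| Random allocation | $1/8$ | $z/24$ | $[0.77,\,0.81]$ |
| Redrawn Balls-in-Bins | $0$ | $0$ | $[0.42,\,0.66]$ |

Random allocation is optimal for DP-SGD at both extremes of the noise level (Dong & Özgür, 2026), but it is not optimal here. Optimal noise is weaker early in training, so it matters how the participations are spread over time.

**The cube root is forced.** A *mode* $a$ is a block together with an index $1\le j<\ell$. It has the vectors
$$\psi_a(i)=\sqrt{\tfrac2\ell}\cos\frac{\pi j(i-\frac12)}\ell,\qquad\chi_a(i)=\sqrt{\tfrac2\ell}\sin\frac{\pi j(i-1)}\ell\qquad(1\le i\le\ell),$$
extended by zero outside the block. Put $\lambda_a=4\sin^2\frac{\pi j}{2\ell}$ and $y_a=\sqrt{\lambda_a}/\omega_0$, and let $r_a$ be the block average $r$. The number $\chi_a^\top S\chi_a$ is the noise power at the time and frequency of the mode.

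**Theorem 3** (Rigidity)**.** *Take a white sampler, $c^2=2/3$, and a fixed $\eta_0\in(0,1)$. Call a mode with $r_a\ge\eta_0$ and $y_a\le1/\eta_0$ deviant for $S$ if*
$$\left|\frac{\chi_a^\top S\chi_a}{s_0\max(1,y_a^{2/3})}-1\right|>\eta_0 .$$
*There is $c_0=c_0(\eta_0,\varepsilon,\delta)>0$ such that every $S$ that is private for non-adaptive streams and has $N$ deviant modes satisfies $\mathrm{RMSE}\ge\mathrm{OPT}^{\rm na}+c_0N/k-o(1)$.*

There are $\Theta(k)$ modes in this range. An optimal sequence of factorizations must therefore follow the cube-root spectrum on almost all of them.

### 3.1 Banded Inverse Fractional Roots

In $\gamma$-BIFR with bandwidth $p$, the matrix $C^{-1}$ is lower triangular Toeplitz. Its coefficients are the first $p$ Taylor coefficients of $(1-t)^\gamma$. This family cannot vary its noise level over time. Its benchmark is thus $k\sigma_{\varepsilon,\delta}/\sqrt2$, the error of full-batch training with constant independent noise.

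**Theorem 4** (The window of good exponents)**.** *Let $\mathcal P(\gamma,p)$ be the amplified RMSE of $\gamma$-BIFR minus $k\sigma_{\varepsilon,\delta}/\sqrt2$. For every sub-Poisson sampler:*

*(a) If $\gamma\in(1/4,1/2)$ is fixed, $p=\Theta(b)$ and $b\le k^2$, then $|\mathcal P(\gamma,p)|=O(1)$.*

*(b) Let $\gamma\in[0,1]$ and $p\le n$ depend arbitrarily on $k$. If $\gamma\notin(1/4,1/2)$, or if $p=o(b)$, then $\mathcal P(\gamma,p)\to\infty$.*

Part (b) covers DP-SGD, DP-$\lambda$CGD with any $\lambda\in[0,1]$, and BISR with any bandwidth. The endpoints come from two integrals. Noise of power $\omega^{2\gamma}$ costs $\int^\infty\omega^{2\gamma-2}d\omega$ in error and leaks $\int^\infty\omega^{-4\gamma}d\omega$. Both converge exactly when $1/4<\gamma<1/2$.

## 4 Comparison with Published Experiments

We ran no new experiments. The measurements of Kalinin et al. (2026b) use few epochs and samplers that our theorems do not cover, so the comparison is only qualitative.

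For CIFAR with $p=64$, their tuned exponents are $0.30,0.30,0.35,0.40,0.45$ at $\varepsilon=0.5,1,2,4,8$. All five lie in the window of Theorem 4. For the shorter IMDb runs, three of the five do.

Their amplified errors also display an additive law. The table subtracts $k\sigma_{\varepsilon,\delta}/\sqrt2$, computed at $\delta=10^{-5}$, from their RMSE values for the tuned banded fractional root under $b$-min-sep sampling. The reported values range from $1.21$ to $80.94$, while the differences stay near $1$.

| $\varepsilon$ | $k=1$ | $k=2$ | $k=4$ | $k=8$ | $k=16$ |
|---|---|---|---|---|---|
| 0.5 | 1.20 | 1.39 | 1.21 | 1.56 | 1.38 |
| 1 | 0.99 | 1.30 | 1.03 | 0.99 | 1.36 |
| 2 | 0.98 | 1.08 | 1.01 | 0.87 | 1.25 |
| 4 | 0.90 | 0.89 | 0.89 | 1.44 | 1.29 |
| 8 | 0.79 | 0.80 | 0.78 | 1.17 | 0.66 |

## Conclusion and Future Directions

Random participation changes the optimal noise correlation from a square root to a cube root, and it reduces the price of minibatching to an explicit constant.

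Three questions remain. For adaptive streams we locate the constant only within $[\kappa,\kappa_+]$. Our results do not cover $b$-min-sep sampling, or Balls-in-Bins with the same bins in every epoch. Finally, Lemma 1 is asymptotic, so a finite run must still be calibrated with an accountant.

## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
- Z. Bu, J. Dong, Q. Long, and W. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.
- C. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, and A. Thakurta. Correlated noise provably beats independent noise for differentially private learning. arXiv:2310.06771, *ICLR*, 2024a.
- C. Choquette-Choo, A. Ganesh, T. Steinke, and A. Thakurta. Privacy amplification for matrix mechanisms. arXiv:2310.15526, *ICLR*, 2024b.
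- C. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, and A. Thakurta. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266, *ICLR*, 2025.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.
- A. Dong and A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026.
- A. Dong and A. Özgür. Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072, 2026.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- V. Feldman and M. Shenfeld. Privacy amplification by random allocation. 2025.
- H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.
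- Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- N. Kalinin, R. McKenna, J. Upadhyay, and C. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. 2025.
- N. Kalinin, R. McKenna, R. Pagh, and C. Lampert. DP-$\lambda$CGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026a.
- N. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, and C. Lampert. Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning. arXiv:2605.18379, 2026b.
- R. McKenna and A. Ganesh. Better batches, better privacy: Random allocation for DP-BandMF. arXiv:2610.12712, 2026.
- O. Räisä, J. Jälkö, and A. Honkela. Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation. *ICML*, 2024.
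- J. Schuchardt and N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636, 2026.
- Q. Zheng, J. Dong, Q. Long, and W. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. *ICML*, 2020.

## A Proofs

We begin with two helper lemmas, on moments of the sampler and on sums over modes. We then prove the privacy criterion (Lemma 1) and its counterpart, the attack (Lemma 4). Together they give Theorems 2 and 3, and finally Theorem 4.

Implicit constants may depend on $\varepsilon$, $\delta$ and other fixed parameters, unless the dependence is displayed. For a matrix, $\|\cdot\|$ is the operator norm. We repeatedly use Taylor's formula
$$\mathbb E\,\bar\Phi(s-T)=\bar\Phi(s)+\phi(s)\Big(\mathbb ET+\frac s2\mathbb ET^2\Big)+O(\mathbb E|T|^3).\tag{1}$$
We also use that a centered Gaussian quadratic form $T$ satisfies $\mathbb ET^4\le15(\mathbb ET^2)^2$.

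### A.1 Moment and Mode Bounds

**Lemma 2** (Moments)**.** *Let $s>0$ satisfy $s\ge\max(\|h\|_\infty,\sqrt q\|h\|_2)$. Then, for integers $j\ge2$ and for $t>0$,*
$$\mathbb E|\langle h,\xi\rangle|^j\le2\,j!\,s^{j-2}q\|h\|_2^2,\qquad\Pr[|\langle h,\xi\rangle|>t]\le6e^{-t/s}.$$

*Proof.* We have $e^t-1-t\le t^2$ for $|t|\le1$. Definition 2 therefore gives
$$\mathbb E\cosh(\langle h,\xi\rangle/s)\le e^{q\|h\|_2^2/s^2}\le1+2q\|h\|_2^2/s^2\le3.$$
Now use $|t|^j/j!\le\cosh t-1$ and $e^{|t|}\le2\cosh t$. ∎

The vectors $\psi_a$ are orthonormal eigenvectors of the block Laplacians, with eigenvalues $\lambda_a$. The remaining eigenvectors are constant on blocks. The $\chi_a$ are also orthonormal, and summing cosines gives
$$E^\top\psi_a=-\chi_a/\sqrt{\lambda_a},\qquad\|E\psi_a\|^2=1/\lambda_a.\tag{2}$$
The definitions of $s_0$ and $\omega_0$ give
$$\frac q{s_0}=\frac{3\mu\sqrt r}{2R},\qquad\frac{s_0}{n\lambda_a}=\frac{2r_a}{3c^2y_a^2}.\tag{3}$$
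For $\eta\in(0,1)$, let $\mathcal M_\eta$ be the set of modes with $r_a\ge\eta$ and $y_a\le1/\eta$.

**Lemma 3** (Mode sums)**.** *Let $F$ be continuous on $(0,\infty)$ with $|F(y)|=O((1+y)^{-4/3})$. Then*
$$\sum_ar_aF(y_a)=\frac{4c}{5\pi}R\int_0^\infty F(y)\,dy+o(k).$$
*The modes outside $\mathcal M_\eta$ contribute $O(\eta^{1/3})k+o(k)$. For fixed $\eta$, $|\mathcal M_\eta|=\Theta(k)$.*

*Proof.* In a given block put $\tau=\pi/(\ell\omega_0)=O(k^{-1/4})$. Its $j$-th mode satisfies $\frac2\pi j\tau\le y_j\le j\tau$. Hence $\tau\sum_j|F(y_j)|=O(1)$ uniformly over blocks, and the terms with $y_j>1/\eta$ contribute $O(\eta^{1/3})$.

On blocks with $r\ge\eta$ we have $\omega_0=O(1/b)\to0$. There $\ell\tau\to\infty$, and $y_j/(j\tau)\to1$ uniformly for bounded $j\tau$. So $\tau\sum_jF(y_j)\to\int F$ uniformly over these blocks, and each has $\Theta(1/\tau)=\Theta(k\ell/n)$ modes in $\mathcal M_\eta$. Finally, sum over blocks, using $r/\tau=\frac{cR}\pi\cdot\frac\ell n\,r^{1/4}$ and $\int_0^1r^{1/4}dr=\frac45$. ∎

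### A.2 The Privacy Bound

*Proof of Lemma 1.* We compare $P_G$ with the Gaussian $\bar P=\mathcal N(qG^{1/2}\mathbf 1,I)$. The first two steps follow the truncated second-moment method of Gaussian detection theory (Ingster & Suslina, 2003).

**Step 1: truncation.** Let $\theta=\max_iG_{ii}$. Each row $h$ of $G$ has $\|h\|_\infty\le\theta$ and $q\|h\|_2^2\le\|qG\|\theta$. So Lemma 2 applies to all rows with a common $s_*=o(1/\log n)$. Put $\tau=\max(k^{-1/8},3s_*\log n)\to0$ and
$$\mathcal G=\{\|G\xi\|_\infty\le\tau,\ \ q\|G\xi\|_2^2\le\tau^2\}.$$
The first condition fails with probability at most $6/n^2$.

For the second, take an independent $g\sim\mathcal N(0,I)$ and apply Lemma 2 to $h=Gg$:
$$\mathbb E\big(q\|G\xi\|_2^2\big)^2=\frac{q^2}3\mathbb E\langle Gg,\xi\rangle^4\le16\,\mathbb E\Big[\|qGg\|_2^2\big(q\|Gg\|_\infty^2+\|qGg\|_2^2\big)\Big].$$
The variable $\|qGg\|_2^2$ has $L^2$ norm $O(\|qG\|_F^2)$. By the Gaussian maximal inequality, $q\|Gg\|_\infty^2$ has $L^2$ norm $O(\|qG\|\theta\log n)$. Both are $O(1/k)$, so the right side is $O(k^{-2})$. Markov's inequality now gives $\Pr[\mathcal G^c]=O(k^{-3/2})$.

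Let $M=\mathbf 1_{\mathcal G}\,G^{1/2}\xi$, and let $P'$ be the law of $qG^{1/2}\mathbf 1+M+g$. It is within $O(k^{-3/2})$ of $P_G$ in total variation.

**Step 2: the likelihood ratio.** From now on, $g$ denotes the observation minus $qG^{1/2}\mathbf 1$, and function norms are in $L^2(\bar P)$. Write
$$\frac{dP'}{d\bar P}=\mathbb E_Me^{\langle M,g\rangle-\|M\|^2/2}=1+\varrho,\qquad\varrho=\sum_{j\ge1}\varrho_j,$$
where $\varrho_j$ is the Hermite component of degree $j$. For an independent copy $\tilde M$ of $M$, we have $\|\varrho_j\|^2=\mathbb E\langle M,\tilde M\rangle^j/j!$. We bound the components separately.

- Since $\mathbb E\xi=0$, we have $\|\varrho_1\|^2=\|\mathbb EM\|^2\le\|qG\|\Pr[\mathcal G^c]=o(1/k)$.
- We have $\|\varrho_2\|^2\le\frac12\operatorname{tr}(GKGK)\le\frac12\|qG\|_F^2$.
- For $j\ge3$, condition on $\xi\in\mathcal G$ and apply Lemma 2 to the copy, with $h=G\xi$ and $s=\tau$. This gives $\|\varrho_j\|^2\le2\tau^{j-2}\|qG\|_F^2$.

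Therefore
$$\sum_{j\ne2}j\|\varrho_j\|^2=o(1/k),\qquad\|\varrho\|^2\le\tfrac12\|qG\|_F^2+o(1/k).\tag{4}$$
In particular, $P_G$ is within $O(k^{-1/2})$ of $\bar P$ in total variation. This proves the lemma when $m\le\mu-k^{-1/4}$. Since $\nu\le\|qG\|m^2$, the hypothesis also gives $m\le\mu+O(1/k)$. We may thus assume $m\to\mu$.

Let $e$ be the unit vector along $G^{1/2}\mathbf 1$, and write $g=te+g_\perp$. We have $\partial_t\varrho_2=e^\top\mathbb E[MM^\top]g$, whose norm is at most $\|qG\|$. Also $\|\partial_t\varrho_j\|^2\le j\|\varrho_j\|^2$, and these derivatives are orthogonal. By (4),
$$\|\partial_t\varrho\|^2=o(1/k).\tag{5}$$

**Step 3: the divergence.** Let $\epsilon\in\{\varepsilon,-\varepsilon\}$, $s=\epsilon/m-m/2$ and $A=1-e^{-m(t-s)}$. Then $H_{e^\epsilon}(P'\|Q)=\mathbb E_{\bar P}(A+\varrho)_+$, and
$$(A+\varrho)_+=A_++\varrho\mathbf 1_{t>s}+\mathcal R,\qquad\mathcal R=(\varrho_--|A|)_+\mathbf 1_{t>s}+(\varrho_+-|A|)_+\mathbf 1_{t\le s}.$$
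The first term has mean $H_{e^\epsilon}(\bar P\|Q)$.

For the second term, put $\zeta=\langle G^{1/2}e,\xi\rangle$, so that $\mathbb E\zeta^2=\nu/m^2$. We have $\|G^{1/2}e\|_\infty\le\sqrt\theta$ and $q\|G^{1/2}e\|_2^2=O(1/k)$, so Lemma 2 gives $\mathbb E|\zeta|^3=o(1/k)$. By (1),
$$\mathbb E[\varrho\mathbf 1_{t>s}]=\mathbb E\bar\Phi(s-\zeta)-\bar\Phi(s)+O(k^{-3/2})=\frac{s\phi(s)\nu}{2m^2}+o(1/k).$$

For the third term, fix a small $\beta>0$. Where $|t-s|>\beta$, we have $|A|\ge2a_0$ for a constant $a_0>0$. There
$$\mathcal R\le(|\varrho_2|-a_0)_++(|\varrho-\varrho_2|-a_0)_+\le\varrho_2^4/a_0^3+(\varrho-\varrho_2)^2/a_0,$$
which has mean $o(1/k)$ by (4).

For the remaining region, put $\bar\varrho=\mathbb E[\varrho\mid g_\perp]$ and $\varrho^*=\sup_{|t-s|\le\beta}|\varrho-\bar\varrho|$. The Sobolev inequality on this interval, the Gaussian Poincaré inequality in $t$, and (5) give
$$\|\varrho^*\|^2=O\big(\|\varrho-\bar\varrho\|^2+\|\partial_t\varrho\|^2\big)=o(1/k).$$
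On the interval, $|A|\ge(1-O(\beta))m|t-s|$ and $\phi(t)\le(1+O(\beta))\phi(s)$. Integrating over $t$ bounds the contribution of this region by
$$(1+O(\beta))\frac{\phi(s)}{2m}\mathbb E\big[(\bar\varrho_-+\varrho^*)^2+(\bar\varrho_++\varrho^*)^2\big]\le(1+O(\beta))\frac{\phi(s)}{2m}\|\varrho\|^2+o(1/k).$$
Since $\beta$ is arbitrary,
$$H_{e^\epsilon}(P_G\|Q)\le H_{e^\epsilon}(\bar P\|Q)+\phi(s)\Big(\frac{s\nu}{2m^2}+\frac{\|qG\|_F^2}{4m}\Big)+o(1/k).\tag{6}$$

**Step 4: both directions.** For $\epsilon=\varepsilon$ we have $s=z_m$. For the reverse direction, use
$$H_{e^\varepsilon}(Q\|P)=1-e^\varepsilon+e^\varepsilon H_{e^{-\varepsilon}}(P\|Q).$$
With $\epsilon=-\varepsilon$ we have $s=-z_m-m\le z_m$ and $e^\varepsilon\phi(s)=\phi(z_m)$. By (6) and $m\to\mu$, both divergences are at most
$$\delta_\varepsilon(m)+\phi(z)\,\Upsilon+o(1/k),\qquad\Upsilon=\frac{z\nu}{2\mu^2}+\frac{\|qG\|_F^2}{4\mu}=O(1/k).$$
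The hypothesis gives $m\le\mu-\Upsilon-\eta/(2\mu k)$. Since $\delta_\varepsilon$ is increasing and $\delta_\varepsilon'(\mu)=\phi(z)$, the bound is below $\delta$ for large $k$. ∎

### A.3 The Attack

**Lemma 4** (Necessary condition for privacy)**.** *Let $S\succ0$ be private for non-adaptive streams, and fix $\eta>0$. Suppose we are given:*

- *nonzero vectors $w_1,\dots,w_n\in\mathbb R^d$ whose norms $\alpha_i$ satisfy $\max_i\alpha_i=O(\bar\alpha)$, where $\bar\alpha$ is their average;*
- *$O(k)$ orthonormal vectors $\chi_a\in\mathbb R^n$ with $\|\chi_a\|_\infty=O(\sqrt q)$;*
- *unit vectors $\bar u_i$, constant on the support of each $\chi_a$, with $\max_i\|\bar u_i-w_i/\alpha_i\|=o(1)$.*

*Put $J_a=\chi_a^\top K\chi_a/q$ and $V=\sum_{i,j}S_{ij}\langle w_i,w_j\rangle$. Then*
$$V\ge R^2\bar\alpha^2\left[1+z\mu\frac{\operatorname{Var}\langle\alpha,x\rangle}{k^2\bar\alpha^2}+\frac1{2\mu^2}\sum_a\Big(\frac{qJ_a^2}{\chi_a^\top S\chi_a+\eta qk}\Big)^2-o(1/k)\right].$$

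*Proof.* Give the target example the gradients $u_i=w_i/\alpha_i$, and give all other examples zero gradients. Let $o_1,\dots,o_n$ be the outputs. Denote their laws with and without the target by $P$ and $Q$.

**The mean score.** Put $m=k\bar\alpha/\sqrt V$. Under $P$,
$$V^{-1/2}\sum_i\langle w_i,o_i\rangle=g_0+m+\zeta,\qquad g_0\sim\mathcal N(0,1),\quad\zeta=\frac{m\langle\alpha,\xi\rangle}{k\bar\alpha}.$$
Under $Q$ the score is $g_0$. The bracket in the lemma is $1+O(1/k)$, so the claim is trivial if $m\le\mu-k^{-1/2}$. If $m>2\mu$, we add independent Gaussian noise to the score and renormalize it so that $m=2\mu$. Inequality (7) below then gives a contradiction. So assume $\mu-k^{-1/2}\le m\le2\mu$. Lemma 2 gives $\mathbb E|\zeta|^3=O(k^{-3/2})$.

**The variance score.** For each $a$, compute $\sum_i\chi_a(i)\langle\bar u_i,o_i\rangle$ and add independent $\mathcal N(0,\eta qk)$ noise. The Gaussian part of the resulting vector has a covariance $\tilde S$ with
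$$\tilde S\succeq\eta qkI,\qquad\tilde S_{aa}=\chi_a^\top S\chi_a+\eta qk.$$
Multiply the vector by $\tilde S^{-1/2}$ and call the result $Y$. Under $Q$ it is a standard Gaussian vector $g$. Under $P$,
$$Y=g+Fx,\qquad F=\tilde S^{-1/2}\,\Xi^\top\operatorname{diag}(\langle\bar u_i,u_i\rangle),$$
where $\Xi$ has columns $\chi_a$.

We have $\|F\|^2\le1/(\eta qk)$. Hence $\|qF\mathbf 1\|=O(1)$, and $\Sigma=FKF^\top$ satisfies $\|\Sigma\|=O(1/k)$ and $\|\Sigma\|_F^2=O(1/k)$. Moreover, $\|F\xi\|^2$ is at most $(\eta qk)^{-1}$ times a sum of $O(k)$ squares, each of $L^3$ norm $O(q)$ by Lemma 2. So $\mathbb E\|Fx\|^6=O(1)$.

Let $\Pi_0$ be the projection orthogonal to $\mathbb E[g_0g]$, so that $\Pi_0g$ is independent of $g_0$. Put
$$A=\Pi_0\Sigma\Pi_0,\qquad T=\frac{Y^\top AY-\operatorname{tr}A}{2m}.$$
Since $I-\Pi_0$ has rank at most one, $\operatorname{tr}(A\Sigma)=\|A\|_F^2\ge\|\Sigma\|_F^2-2\|\Sigma\|^2$.

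Under $Q$, the score $T$ is a centered quadratic form $T_0$ in $g$, with $\mathbb ET_0^2=\|A\|_F^2/(2m^2)$ and $\mathbb E|T_0|^3=O(k^{-3/2})$. Under $P$ it equals $T_0+T_1$, where
$$T_1=\frac{2g^\top AFx+(Fx)^\top AFx}{2m},\qquad\|T_1\|_{L^3}=O(1/k),\qquad\mathbb ET_1\ge\frac{\|A\|_F^2}{2m}.$$

**The test.** Let $\mathcal E$ be the event that the sum of the two scores exceeds $z_m+m$. Integrate over $g_0$ and apply (1):
$$Q(\mathcal E)=\bar\Phi(z_m+m)+\phi(z_m+m)\frac{z_m+m}2\mathbb ET_0^2+O(k^{-3/2}),$$
$$P(\mathcal E)=\bar\Phi(z_m)+\phi(z_m)\Big(\mathbb ET_1+\frac{z_m}2\big(\mathbb E\zeta^2+\mathbb ET_0^2\big)\Big)+O(k^{-3/2}).$$
Consequently,
$$\delta\ge P(\mathcal E)-e^\varepsilon Q(\mathcal E)\ge\delta_\varepsilon(m)+\delta_\varepsilon'(m)\Big(\frac{z_m}2\mathbb E\zeta^2+\frac{\|\Sigma\|_F^2}{4m}\Big)-O(k^{-3/2}).\tag{7}$$
This forces $m\le\mu+O(1/k)$, so $m\to\mu$. Inverting $\delta_\varepsilon$ in (7) yields
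$$\frac V{R^2\bar\alpha^2}=\frac{\mu^2}{m^2}\ge1+z\mu\frac{\operatorname{Var}\langle\alpha,x\rangle}{k^2\bar\alpha^2}+\frac{\|\Sigma\|_F^2}{2\mu^2}-o(1/k).$$

It remains to bound $\|\Sigma\|_F$ from below. Replacing $\operatorname{diag}(\langle\bar u_i,u_i\rangle)$ by $I$ changes $\Sigma$ by $o(1/k)$ in operator norm. As the dimension is $O(k)$, it changes $\|\Sigma\|_F^2$ by $o(1/k)$. After this replacement,
$$\|\Sigma\|_F=q\|J^{1/2}\tilde S^{-1}J^{1/2}\|_F,\qquad J=\Xi^\top K\Xi/q\preceq I.$$
By Cauchy–Schwarz and $J^{1/2}\succeq J$,
$$(J^{1/2}\tilde S^{-1}J^{1/2})_{aa}\ge\big((J^{1/2})_{aa}\big)^2/\tilde S_{aa}\ge J_a^2/\tilde S_{aa}.$$
Keeping only the diagonal entries completes the proof. ∎

### A.4 Error Bounds

*Proof of the lower bounds in Theorem 2.* Take $c^2=2/3$, fix a small $\eta>0$, and write $f_a=f_\star(y_a)$. In this proof, sums over $a$ run over $\mathcal M_\eta$. Let $S$ be private for non-adaptive streams, and put $s_a=\chi_a^\top S\chi_a/s_0$.

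We split the error into a part seen by the mean score and a part seen by the variance score. By (2),
$$W':=\frac1nE^\top\Big(I-\sum_a\min(1,y_a^2)\,\psi_a\psi_a^\top\Big)E=W-\sum_a\frac{\min(1,y_a^2)}{n\lambda_a}\chi_a\chi_a^\top ,$$
and $W'\succeq0$. Since $\min(1,y^2)/y^2=f_\star(y)^3$, equation (3) shows that the coefficient of $\chi_a\chi_a^\top$ is $r_af_a^3/s_0$. Let the vectors $w_i$ have Gram matrix $W'$. Then
$$\mathrm{RMSE}^2=V+\sum_ar_af_a^3s_a.\tag{8}$$

The matrix $W-W'$ is supported on the diagonal blocks with $r\ge\eta$. Each such block has $O(\ell\omega_0)$ modes in $\mathcal M_\eta$, and each mode contributes at most $2/(n\omega_0^2\ell)$ to an entry. So all entries of $W-W'$ are $O(1/k)$. It follows that $w_i/\alpha_i$ varies by $o(1)$ on each of these blocks. Let $\bar u_i$ be its value at the start of the block, and set $\bar u_i=w_i/\alpha_i$ on the other blocks. Also $\|\chi_a\|_\infty\le\sqrt{2/\ell}=O(\sqrt q)$, so Lemma 4 applies.

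We expand $\alpha_i=(r_i-(W-W')_{ii})^{1/2}$ and use $n\sqrt r\,s_0=2R^2/3$. This gives
$$\bar\alpha=\frac23-\frac3{4R^2}\sum_ar_af_a^3+o(1/k),\qquad\frac{\operatorname{Var}\langle\alpha,x\rangle}{k^2\bar\alpha^2}=\frac{v+o(1)}k .$$
Put $s_a'=s_a+\eta qk/s_0=s_a+\frac32\eta\mu^2\sqrt{r_a}$. Combining Lemma 4 with (3) and (8),
$$\mathrm{RMSE}^2\ge\frac49R^2+\frac49zvR+\sum_ar_a\Big[f_a^3s_a'+\frac{J_a^4}{2s_a'^2}-f_a^3\Big]-O(\eta)k-o(k).\tag{9}$$

The inequality of arithmetic and geometric means gives
$$f_a^3s_a'+\frac{J_a^4}{2s_a'^2}\ge\frac32f_a^2J_a^{4/3}\ge\frac32f_a^2-2(1-J_a).$$
We have $\int_0^\infty f_\star^2=4$ and $\int_0^\infty f_\star^3=2$. By Lemma 3, up to an error $O(\eta^{1/3})k+o(k)$,
$$\sum_ar_a\big(\tfrac32f_a^2-f_a^3\big)=\frac{16c}{5\pi}R=\frac43\kappa R.$$

Now $1-J_a=\chi_a^\top\Pi\chi_a$. For a white sampler, $\sum_a(1-J_a)\le|\mathcal M_\eta|^{1/2}\|\Pi\|_F=o(k)$. For any sub-Poisson sampler, the sum over one block is at most the trace $q\ell$ of that block of $\Pi$. Thus $2\sum_ar_a(1-J_a)\le k+o(k)=\mu R+o(k)$.

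Letting $\eta\to0$, we obtain for white samplers
$$\mathrm{RMSE}^2\ge\frac49R^2+\frac43R\Big(\frac{zv}3+\kappa\Big)-o(k),$$
and in general the same bound with $\kappa-\frac34\mu$. Taking square roots proves both claims. ∎

*Proof of Theorem 3.* For a white sampler and fixed $\eta$, the numbers $s_a'$ are bounded away from zero. Replacing every $J_a$ by $1$ in (9) therefore costs $o(k)$. With $t=f_as_a'$,
$$f_a^3s_a'+\frac1{2s_a'^2}-\frac32f_a^2=f_a^2\,\frac{(t-1)^2(2t+1)}{2t^2}.$$
If $\eta$ is small in terms of $\eta_0$, each deviant mode lies in $\mathcal M_\eta$ and has $|t-1|>\eta_0/2$. It then adds to (9) a positive amount that is bounded below in terms of $\eta_0$ alone. Let $\eta\to0$ and take square roots, using $N=O(k)$. ∎

*Proof of the upper bounds in Theorem 2.* Let $f$ be either profile. Sums over $a$ now run over all modes. Let $X=S_f^{-1}$, and let $D$ be the diagonal matrix with entries $1/s_0$. Since $f\le1=f(0)$, we have $X\preceq D$.

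**Error.** Let $\rho=\sum_{\rm blocks}\frac\ell n\sqrt r$. Within a block,
$$\sum_i(\sqrt r-\sqrt{r_i})=\sum_i\frac{(\sqrt r-\sqrt{r_i})^2}{2\sqrt r}\le\frac{\ell\,(\ell/n)^2}{2r^{3/2}}.$$
The $j$-th block from the end has $r=\Theta(jk^{-3/4})$. Summing over blocks gives $\rho=\frac23+O(k^{-9/8})+O(1/n)=\frac23+o(1/k)$. Hence
$$\langle D^{-1},W\rangle=\tfrac23\rho R^2=\tfrac49R^2+o(k),\qquad q^2\operatorname{tr}D=\tfrac32\rho\mu^2=\mu^2+o(1/k).$$
The term $k^{2/3}\sqrt\Delta$ contributes $\frac{k^{2/3}}n\sum_a\lambda_a^{-1/2}=O(k^{2/3}\log n)=o(k)$. By (2) and (3),
$$\langle S_f,W\rangle=\frac49R^2+\frac2{3c^2}\sum_ar_a\frac{1/f(y_a)-1}{y_a^2}+o(k).\tag{10}$$

**Privacy for non-adaptive streams.** The other examples only add an independent vector, which is post-processing. Let the target have gradients $u_i$ with Gram matrix $U$. After whitening, its $n$ possible contributions have Gram matrix $G=X\circ U$, the entrywise product. The pair of output laws is thus equivalent to $(P_G,Q)$.

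The Schur product theorem gives $G\preceq D\circ U\preceq D$, and clearly $|G_{ij}|\le|X_{ij}|$. By (3) and the spectral decomposition of $X$,
$$\|qG\|=O(1/k),\qquad\|qG\|_F^2\le\frac{9\mu^2}{4R^2}\Big(\sum_ar_af(y_a)^2+\lceil k^{3/4}\rceil\Big)=O(1/k),$$
$$G_{ii}\le\frac1{s_0\ell}+\frac2\ell\sum_{j=1}^{\ell-1}\frac1{k^{2/3}\sqrt{\lambda_j}}=O(k^{-2/3}\log n)=o(1/\log n).$$
These are the regularity hypotheses of Lemma 1, uniformly in the stream.

Next we bound $m^2+z\nu/\mu$. Put
$$\theta:=q^2\operatorname{tr}D-m^2=q^2\sum_iD_{ii}(1-\|u_i\|^2)+q^2\langle D-X,U\rangle .$$
Both summands are nonnegative, and $\theta=O(1)$. We have
$$(D\mathbf 1-G\mathbf 1)_i=D_{ii}(1-\|u_i\|^2)+\Big\langle u_i,\sum_j(D-X)_{ij}u_j\Big\rangle,$$
so $q^2\|D\mathbf 1-G\mathbf 1\|_2^2\le2\|D\|\theta$. Let $\nu_0=\operatorname{Var}\langle qD\mathbf 1,x\rangle$, which equals $\mu^4(v+o(1))/k$ by (3). Since $K\preceq qI$, we get $|\sqrt\nu-\sqrt{\nu_0}|=O(\sqrt{\theta/k})$, and so $|\nu-\nu_0|=O(\sqrt\theta/k)$. As $O(\sqrt\theta/k)-\theta\le O(k^{-2})$, every stream satisfies
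$$m^2+\frac z\mu\nu+\frac12\|qG\|_F^2\le\mu^2(1+\tau)+o(1/k),\qquad\tau:=\frac{zv}R+\frac9{8R^2}\sum_ar_af(y_a)^2 .$$
Here $\tau=O(1/k)$. By Lemma 1, the covariance $(1+\tau+\eta/k)S_f$ is private for every fixed $\eta>0$ and all large $k$.

**The constants.** Put $I_1=\int_0^\infty(1/f-1)y^{-2}dy$ and $I_2=\int_0^\infty f^2dy$. By (10) and Lemma 3, letting $\eta\to0$,
$$\mathrm{RMSE}^2\le\frac49R^2+\frac49zvR+\frac{4c}{5\pi}\Big(\frac{2I_1}{3c^2}+\frac{I_2}2\Big)R+o(k).$$
For $f_\star$ we have $I_1=2$ and $I_2=4$. For $f_+$ we have $I_2=\sqrt\pi\,\Gamma(1/6)/(2\Gamma(2/3))$, and integration by parts gives $I_1=\frac23I_2$. In both cases $c^2=4I_1/(3I_2)$, so
$$\mathrm{RMSE}\le\frac23R+\frac{zv}3+\frac{2\sqrt{3I_1I_2}}{5\pi}+o(1).$$
The third term is $\kappa$ for $f_\star$ and $\kappa_+$ for $f_+$.

**Adaptive streams.** By Theorem 1, it suffices to show that the smooth factorization has $C\ge0$. Both $\Delta$ and $I+\Delta/\omega_0^2$ are positive multiples of a matrix $I-N$, with $N$ symmetric, entrywise nonnegative and $\|N\|\le1$. For $0<\gamma<1$, all nonconstant Taylor coefficients of $(1-t)^\gamma$ are negative and summable. So $(I-N)^\gamma$ has nonpositive off-diagonal entries, and hence so does $S_{f_+}$.

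For the Cholesky factor $L$, the recursion $L_{ij}=\big((S_{f_+})_{ij}-\sum_{l<j}L_{il}L_{jl}\big)/L_{jj}$ shows by induction that $L_{ij}\le0$ for $i>j$. Forward substitution then gives $C=L^{-1}\ge0$. ∎

### A.5 Bounds for $\gamma$-BIFR

The matrix $EC^{-1}$ is Toeplitz, with nonincreasing coefficients
$$\beta_j=\prod_{i=1}^{\min(j,p-1)}(1-\gamma/i).$$
Let $c_j\ge0$ be the Toeplitz coefficients of $C$. We use the following consequences of Corollary 1 and Lemmas 4 and 7 of Kalinin et al. (2026b). Uniformly in $0\le\gamma\le3/4$,
$$\beta_j=\Theta\big(\min(j+1,p)^{-\gamma}\big).\tag{11}$$
For fixed $\gamma\in(0,1)$ and $p\ge2$,
$$c_j=O\big(\min(j+1,p)^{\gamma-1}e^{-(1-\gamma)j/(8p)}\big).\tag{12}$$

*Proof of Theorem 4(b).* Fix a large integer $L$. Apply Lemma 4 with $d=1$, $w_i=1$, $\eta=1$, and the vectors
$$\chi_j(i)=\sqrt{2/n}\,\sin(\pi j(i-1)/n),\qquad k\le j\le Lk.$$
With $V=\sigma^2\sum_{j<n}\beta_j^2$, it gives
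$$V\ge R^2\Big(1+\frac{\mathcal Q}{2\mu^2}\Big)-O(k),\qquad\mathcal Q=\sum_{j=k}^{Lk}\Big(\frac{qJ_j^2}{\chi_j^\top S\chi_j+qk}\Big)^2 .$$
In this proof, implicit constants do not depend on $L$, once $k$ is large in terms of $L$.

We have $\mathrm{RMSE}^2=V/2+\Lambda$, where $\Lambda=\sigma^2\sum_{j<n}(\frac12-\frac jn)\beta_j^2$. Let $\beta_*=\beta_{\lfloor n/2\rfloor}$. Every product $(\frac12-\frac jn)(\beta_j^2-\beta_*^2)$ is nonnegative, and $\sum_{j<n}(\frac12-\frac jn)>0$. Therefore
$$\Lambda\ge\frac{\sigma^2}4\sum_{j<b}(\beta_j^2-\beta_*^2)\ge0 .$$
In particular, $\mathcal P(\gamma,p)\ge-O(1)$ for all $\gamma$ and $p$.

Suppose that $\mathcal P(\gamma,p)$ is bounded along a subsequence. Then $\mathcal Q=O(1/k)$, $\Lambda=O(k)$ and $V=O(k^2)$. Since $\sigma^2\beta_*^2\le2V/n$, it follows that
$$\sigma^2\beta_{p-1}^2=O(qk),\qquad\sigma^2b^{-2\gamma}=\frac{O(qk)}\Upsilon,\qquad\Upsilon:=b^{2\gamma-1}\sum_{j<b}\beta_j^2.\tag{13}$$
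If $\gamma\le1/4$, then $\Upsilon=\Omega(1)$ by (11). In each of the other cases $\Upsilon\to\infty$:

- For $\gamma>3/4$, the term $\beta_0=1$ gives $\Upsilon\ge\sqrt b$.
- For $1/2\le\gamma\le3/4$, (11) gives $\Upsilon=\Omega(\log b)$.
- For $1/4<\gamma<1/2$ and $p=o(b)$, (11) gives $\Upsilon=\Omega(\sqrt{b/p})$.

The Taylor coefficients of $(1-t)^\gamma$ from index $p$ onward have absolute sum at most $\beta_{p-1}$. So the Fourier symbol of $C^{-1}$ has modulus at most $|1-e^{i\omega}|^\gamma+\beta_{p-1}$. The first differences of $\chi_j$, extended by zero, have squared norm at most $(\pi j/n)^2$. Parseval's identity and Jensen's inequality now give
$$\chi_j^\top S\chi_j\le2\sigma^2\big(\beta_{p-1}^2+(\pi j/n)^{2\gamma}\big)=O(qk)\Big(1+\frac{(j/k)^{2\gamma}}\Upsilon\Big)=O\big(qk\sqrt{j/k}\big).$$
The middle step is (13). The last step uses either $\gamma\le1/4$, or $\Upsilon\to\infty$ and $j\le Lk$.

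Finally, $J_j^4\ge1-4(1-J_j)$ and $\sum_j(1-J_j)\le\operatorname{tr}\Pi=k$. Hence
$$\mathcal Q\ge\Omega(k^{-2})\sum_{j=k}^{Lk}\frac kjJ_j^4\ge\Omega\Big(\frac{\log L-4}k\Big).$$
For large $L$, this contradicts $\mathcal Q=O(1/k)$. ∎

*Proof of Theorem 4(a).* The lower bound was shown above. For the upper bound, let $L$ be a large constant and choose $\sigma$ by
$$\sigma^2\beta_{p-1}^2=\frac{qk}{\mu^2}\Big(1+\frac Lk\Big).$$
By (11), $\sigma^2=\Theta(kb^{2\gamma-1})$. Put $G=C^\top C/\sigma^2$.

The off-diagonal coefficients of $C^{-1}$ are nonpositive and sum to $\beta_{p-1}-1$. Thus $\|C\|\le\sum_jc_j\le1/\beta_{p-1}$, which gives
$$\|qG\|\le\frac{\mu^2}k,\qquad m^2\le\frac{\mu^2}{1+L/k},\qquad\nu\le\frac{\mu^4}k .$$

Since $\gamma>1/4$, (12) gives $\|c\|_{4/3}^4=O(b^{4\gamma-1})$. By Young's convolution inequality,
$$\|qG\|_F^2\le q^2n\,\|c\|_{4/3}^4/\sigma^4=O(1/k).$$
Since $\gamma<1/2$, (12) also gives $\|c\|_2=O(1)$. With $b\le k^2$, we get
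$$G_{ii}=O(b^{1-2\gamma}/k)=O(k^{1-4\gamma})=o(1/\log n).$$

The constants in these bounds do not depend on $L$. For large enough $L$, Lemma 1 shows that $G$ is private, and Theorem 1 extends this to adaptive streams. The error satisfies
$$\mathrm{RMSE}^2\le\sigma^2\Big(\frac{n+1}2\beta_{p-1}^2+\sum_{j<p}\beta_j^2\Big)=\frac{R^2}2+O(k)+O(\sigma^2b^{1-2\gamma})=\frac{R^2}2+O(k).$$
Taking square roots completes the proof. ∎
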